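\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\Large\bf Bloc Voting on Single-Peaked Preferences\\ with Any Number of Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bloc elections with $m$ candidates, $k<m$ seats, an odd number of single-peaked voters, and no tie for the last seat. Calver, Pallan, Park and Wilson showed that the winning set is Gehrlein-stable if $k\ge m/2$. For all $m$ and $k$, we identify the sets that can win. For each of them we find the exact supremum of the share of voters who can prefer a given candidate to every member of a given group. This determines which winning sets are guaranteed to be Gehrlein-stable, Condorcet, or locally stable, the last for a quota equal to any fixed fraction of the electorate. We also consider the single-peaked impartial anonymous culture model, letting first the number of voters and then $m$ tend to infinity. The probability of Gehrlein-stability tends to $1$ if $m-k$ is even. If $m-k$ is odd, it tends to $1$ exactly when $k/\sqrt m\to\infty$.
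\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):} 91B12; 91B14

\section{Introduction}

In a Bloc election for $k$ seats, each voter names $k$ of the $m$ candidates, and the $k$ candidates named most often are elected. The count makes no use of head-to-head comparisons, so a majority may prefer a loser to one of the winners, or even to all of them.

Calver, Pallan, Park and Wilson \cite{CPPW} asked when this can happen if preferences are single-peaked. Their main general result is that for $k\ge\lceil m/2\rceil$ the winners are adjacent and form a Gehrlein-stable set, meaning that every winner beats every loser head-to-head. They classified the winning sets for four, five and six candidates, obtained partial results beyond that, and proposed the case of arbitrarily many candidates for future work.

In this article we complete the classification for all $m$ and $k$. As in \cite{CPPW}, voters are single-peaked, their number $N$ is odd, and elections with a tie for the last seat are set aside. We first list the sets that can win (Theorem \ref{thm:sets}). Our main result, Theorem \ref{thm:main}, then takes any such set and gives a formula for the largest share of voters, in the sense of a supremum, who can prefer a given candidate to every member of a given group. The value is the same if voters and candidates are required to be points on a line.

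From this we obtain necessary and sufficient conditions for a winning set to be guaranteed Gehrlein-stable, Condorcet or locally stable. We also obtain two sharp extensions of the theorem of \cite{CPPW} to $k<m/2$. At least $3k-m$ of the winners belong to the Gehrlein-stable set, and fewer than $(1-1/\lceil m/k\rceil)N$ voters prefer any one loser to all the winners. Some winning set is guaranteed to be Gehrlein-stable exactly when $m\le 3k$. For $k\ge2$, some winning set is guaranteed to be locally stable for the majority quota exactly when $m\le k^3$. In the last part of the paper we find the asymptotic probability of Gehrlein-stability in one of the models simulated in \cite{CPPW}.

The stability notions we use are due to Gehrlein \cite{G85}, Ratliff \cite{R03}, Elkind, Lang and Saffidine \cite{ELS} and Aziz et al.\ \cite{AEFLS}. Our constructions use potentials in directed graphs. This technique is borrowed from the theory of numerical representations of semiorders \cite{SS,P90}; see in particular Isaak \cite{I09}. Becker et al.\ \cite{BBFGO} connect the committees that maximize a weighted approval score with fractional Pareto-optimality, a question close to that of Section \ref{sec:sets}. On the probabilistic side, Diss and Doghmi \cite{DD} compute how often Bloc voting selects the Gehrlein-stable set for few candidates and unrestricted preferences, and Mousseau, Surugue and Wilczynski \cite{MSW} study agreement among voting rules under single-peaked distributions.

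Section \ref{sec:prelim} relates rankings to Bloc ballots. Section \ref{sec:sets} describes the winning sets. Section \ref{sec:main} proves the main theorem, derives the classifications, and applies them to seven and eight candidates. Section \ref{sec:iac} treats random elections, and Section \ref{sec:end} concludes.

\section{Bloc Ballots, Single-Peaked Preferences and Stable Sets}\label{sec:prelim}

The candidates are $1,\dots,m$ from left to right; in examples we call them $A,B,C,\dots$. We write $[a,b]$ for the set of integers $i$ with $a\le i\le b$. A strict ranking is \emph{single-peaked} if, for every $r$, its top $r$ candidates form an interval. A \emph{profile} is a list of an odd number $N$ of such rankings. It is \emph{Euclidean} if the candidates can be placed at real numbers $p_1<\dots<p_m$ so that each voter ranks them by distance from an ideal point.

Fix $1\le k<m$ and put $n=m-k+1$. The top $k$ candidates of a voter form one of the $n$ \emph{ballots}
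\[
B_j=[j,j+k-1],\qquad 1\le j\le n .
\]
These are also the \emph{adjacent} sets of size $k$. Let $x_j$ be the number of voters who cast $B_j$, and let $x(J)=\sum_{j\in J}x_j$. The ballots containing candidate $c$ are indexed by
\[
I_c=[\ell_c+1,r_c],\qquad\text{where }\ \ell_c=\max\{0,c-k\},\quad r_c=\min\{c,n\},
\]
so $c$ receives $s_c=x(I_c)$ votes. A set $W$ of $k$ candidates \emph{wins} if $s_w>s_c$ for all $w\in W$ and $c\notin W$. Once $W$ is fixed, we call its members \emph{winners} and the other candidates \emph{losers}. One candidate \emph{beats} another if more than $N/2$ voters prefer the first to the second.

\begin{definition}
The set $W$ is \emph{Gehrlein-stable} if every winner beats every loser, and \emph{Condorcet} if every loser is beaten by some winner. It is \emph{locally stable for quota $q$} if, for each loser $c$, fewer than $q$ voters prefer $c$ to all the winners. When no quota is named, $q=\lfloor N/2\rfloor+1$. A set that can win is \emph{guaranteed} to have a property if it has that property in every profile in which it wins.
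\end{definition}

\subsection{What a Ballot Reveals}

Let $c$ be a candidate and $U$ a nonempty set of candidates with $c\notin U$. Let $u$ be the largest element of $U\cup\{0\}$ below $c$, and $v$ the smallest element of $U\cup\{m+1\}$ above $c$. Define
\[
J(c,U)=I_c\cup[u+1,v-k].
\]
This set indexes the ballots that contain $c$ or lie strictly between $u$ and $v$. Since $u<c<v$, it is the interval with endpoints
\begin{equation}\label{eq:ends}
\max\{1,\min(c-k+1,u+1)\}\quad\text{and}\quad\min\{n,\max(c,v-k)\}.
\end{equation}

\begin{lemma}\label{lem:ballot}
\begin{enumerate}
\item A voter who prefers $c$ to every member of $U$ casts a ballot with index in $J(c,U)$.
\item For any nonnegative integers $x_1,\dots,x_n$ with odd sum, there is a Euclidean profile with these ballot counts in which every voter whose ballot has index in $J(c,U)$ prefers $c$ to every member of $U$.
\end{enumerate}
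\end{lemma}

\begin{proof}
1. Suppose the voter casts $B_j$ and $c\notin B_j$. The candidates ranked at least as high as $c$ form an interval that contains $c$ and $B_j$ and avoids $U$. Hence $B_j\subseteq[u+1,v-1]$.

2. Put $p_i=i$ for $u<i<v$, put $p_i=-4m+i/m$ for $i\le u$, and put $p_i=4m+i/m$ for $i\ge v$. We use only ideal points that are not midway between two candidates. Let $\theta_j=(p_j+p_{j+k})/2$ for $1\le j<n$, with $\theta_0=-\infty$ and $\theta_n=\infty$. These numbers increase strictly, and a voter casts $B_j$ exactly when their ideal point is in $(\theta_{j-1},\theta_j)$. A voter prefers $c$ to all of $U$ exactly when their ideal point is in $(L,R)$, where $L=(p_u+p_c)/2$ and $R=(p_c+p_v)/2$. Here $L=-\infty$ if $u=0$, and $R=\infty$ if $v=m+1$.

A voter just to the right of $L$ (or far to the left, if $u=0$) has the ranking
\[
u+1\succ\dots\succ c\succ u\succ\dots\succ1\succ c+1\succ\dots\succ m .
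\]
The index of this voter's ballot is the left endpoint in \eqref{eq:ends}. In the same way, a voter near the right end of $(L,R)$ gives the right endpoint. So $(L,R)$ meets $(\theta_{j-1},\theta_j)$ for every $j\in J(c,U)$. Place $x_j$ voters in $(\theta_{j-1},\theta_j)$ for each $j$, choosing a point of $(L,R)$ when $j\in J(c,U)$.
\end{proof}

\subsection{The Median Ballot}

As $N$ is odd, there is a unique index $\mu\in[1,n]$ with $x([1,\mu-1])<N/2$ and $x([\mu+1,n])<N/2$. The following is a form of Black's median voter theorem \cite{B48}; compare \cite[Section 4]{AEFLS}.

\begin{proposition}\label{prop:median}
The ballot $B_\mu$ is the unique Gehrlein-stable set of size $k$.
\end{proposition}

\begin{proof}
Let $w\in B_\mu$ and $c\notin B_\mu$. By \eqref{eq:ends}, $J(c,\{w\})$ lies in $[1,\mu-1]$ or in $[\mu+1,n]$. By Lemma \ref{lem:ballot}, fewer than $N/2$ voters prefer $c$ to $w$. If there were two Gehrlein-stable sets of size $k$, each would have a member outside the other, and these two candidates would beat each other.
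\end{proof}

\section{Winning Sets}\label{sec:sets}

A winner cannot receive more votes than a loser who appears on all of the winner's ballots. This suggests a definition.

\begin{definition}
A set $W$ of $k$ candidates is \emph{admissible} if there are no $w\in W$ and $c\notin W$ with $I_w\subseteq I_c$. Equivalently, there are no $w\in W$ and $c\notin W$ with $w<c\le k$ or $n\le c<w$.
\end{definition}

The necessity of this condition is \cite[Proposition 4.1]{CPPW}. We will show that it is sufficient. Fix an admissible set $W$. For $J\subseteq[1,n]$, define
\begin{itemize}
\item $\alpha(J)$, the largest number of winners $w$ whose intervals $I_w$ are pairwise disjoint and contained in $J$;
\item $\beta(J)$, the smallest number of losers $c$ whose intervals $I_c$ cover $J$, or $\infty$ if there is no such cover.
\end{itemize}
We abbreviate $\alpha([1,n])$ to $\alpha$.

Let $G$ be the directed graph on the vertices $0,1,\dots,n$ with three kinds of arcs:
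\begin{center}
\begin{tabular}{llrl}
a \emph{loser arc} & $\ell_c\to r_c$ & of length $1$ & for each $c\notin W$,\\
a \emph{winner arc} & $r_w\to\ell_w$ & of length $-1$ & for each $w\in W$,\\
a \emph{step} & $j\to j-1$ & of length $0$ & for each $j\in[1,n]$.
\end{tabular}
\end{center}
Only loser arcs point to the right. A \emph{potential} is a function $F$ on the vertices such that $F(b)-F(a)$ is at most the length of the arc, for every arc $a\to b$. We use the standard fact that a finite directed graph with integer lengths has an integer potential if and only if no directed cycle has negative length \cite[Theorem 8.2]{S03}. The differences $F(j)-F(j-1)$ will serve as ballot counts.

\begin{lemma}\label{lem:walk}
Let $W$ be admissible, let $0\le a\le b\le n$, and let $J=[a+1,b]$. In $G$:
\begin{enumerate}
\item every closed walk with at least one arc has length at least $1$;
\item if $a<b$, every walk from $a$ to $b$ has length at least $\beta(J)$;
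\item every walk from $b$ to $a$ has length at least $-\alpha(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose a walk uses both winner arcs and loser arcs. Then it contains the arcs of some winner $w$ and some loser $c$ with only steps between them. If the loser arc comes first, then $r_w\le r_c$. Since $I_w\not\subseteq I_c$, this forces $\ell_w<\ell_c$. If the winner arc comes first, then $\ell_c\le\ell_w$, which forces $r_c<r_w$. In both cases this portion of the walk has length $0$ and ends strictly to the left of where it starts, so it can be replaced by one or more steps. Repeating this, we may assume that the walk does not use both winner arcs and loser arcs.

In (1) and (2) the walk must move right at some point, so it has a loser arc and no winner arc. This proves (1). In (2), for each $j\in J$ the walk must use a loser arc with $\ell_c<j\le r_c$, so it has at least $\beta(J)$ loser arcs. In (3), a walk without winner arcs has nonnegative length. A walk without loser arcs always moves left, so the intervals $I_w$ of its winner arcs are pairwise disjoint and contained in $J$.
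\end{proof}

\begin{theorem}\label{thm:sets}
A set of $k$ candidates wins in some profile if and only if it is admissible. If $m\le2k$, these are the $m-k+1$ adjacent sets. If $m\ge2k$, their number is
\[
\sum_{j=0}^{k}(k-j+1)\binom{m-2k}{j}.
\]
\end{theorem}

\begin{proof}
If $I_w\subseteq I_c$ then $s_w\le s_c$, so winning sets are admissible. Conversely, let $W$ be admissible. Multiply every arc length in $G$ by $n+1$ and then subtract $1$. A cycle has at most $n+1$ arcs, so by Lemma \ref{lem:walk}(1) no cycle becomes negative. Take an integer potential $F$ for the new lengths, and put $y_j=F(j)-F(j-1)$. The three kinds of arcs give
\[
y(I_c)\le n\ \ (c\notin W),\qquad y(I_w)\ge n+2\ \ (w\in W),\qquad y_j\ge1 .
\]
So $W$ wins with ballot counts $y$, and it still wins if one voter is added to make the total odd.

If $m\le2k$, every candidate $c$ has $c\le k$ or $c\ge n$, so no loser lies between two winners. Each adjacent set wins when all voters cast it. If $m\ge2k$, an admissible set consists of any $j$ of the $m-2k$ candidates in $[k+1,n-1]$, together with a final segment of $[1,k]$ and an initial segment of $[n,m]$ of total size $k-j$. The segments can be chosen in $k-j+1$ ways.
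\end{proof}

\section{Head-to-Head Contests and Stability}\label{sec:main}

For an admissible set $W$ and a nonempty interval $J\subseteq[1,n]$, let $\overline J=[1,n]\setminus J$ and
\[
\rho(J)=\frac{\beta(J)}{\max\{\alpha,\ \beta(J)+\alpha(\overline J)\}},
\]
with $\rho(J)=1$ if $\beta(J)=\infty$. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $1\le k<m$, let $W$ be admissible, and consider all profiles in which $W$ wins.
\begin{enumerate}
\item For every nonempty interval $J\subseteq[1,n]$, the supremum of $x(J)/N$ is $\rho(J)$.
\item For every candidate $c$ and nonempty set of candidates $U\not\ni c$, the supremum of the share of voters who prefer $c$ to every member of $U$ is $\rho(J(c,U))$.
\end{enumerate}
These suprema are not attained when they are less than $1$, and they are unchanged if only Euclidean profiles are allowed.
\end{theorem}

\begin{proof}
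By Lemma \ref{lem:ballot}, it is enough to prove the assertions about $x(J)/N$ for vectors of ballot counts. Write $\beta=\beta(J)$.

For the upper bound we may assume $\beta<\infty$. Choose $t>0$ with $s_c<t<s_w$ for all losers $c$ and winners $w$. The definitions of $\alpha$ and $\beta$ give
\[
x(J)<\beta t,\qquad N>\alpha t,\qquad x(\overline J)\ge\alpha(\overline J)\,t .
\]
The first two inequalities yield $x(J)/N<\beta/\alpha$. The first and third yield
\[
\frac{x(J)}N=\frac{x(J)}{x(J)+x(\overline J)}\le\frac{\beta}{\beta+\alpha(\overline J)},
\]
with strict inequality if $\alpha(\overline J)>0$. Hence $x(J)/N\le\rho(J)$, strictly if $\rho(J)<1$.

For the lower bound, write $J=[a+1,b]$. Let $h$ be a positive integer with $h\le\beta$, and put $M=\max\{\alpha,\ h+\alpha(\overline J)\}$. Add to $G$ an arc $b\to a$ of length $-h$ and an arc $0\to n$ of length $M$. By Lemma \ref{lem:walk}, no cycle is negative:
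\begin{itemize}
\item A cycle using neither new arc has positive length.
\item A cycle using only the first is completed by a walk in $G$ from $a$ to $b$, so its length is at least $\beta-h\ge0$.
\item A cycle using only the second is completed by a walk in $G$ from $n$ to $0$, so its length is at least $M-\alpha\ge0$.
\item A cycle using both is completed by walks in $G$, possibly empty, from $n$ to $b$ and from $a$ to $0$. Its length is at least
\[
M-h-\alpha([b+1,n])-\alpha([1,a])\ge M-h-\alpha(\overline J)\ge0 .
\]
\end{itemize}
Take an integer potential $F$ and put $z_j=F(j)-F(j-1)$. Then
\[
z_j\ge0,\qquad z(I_c)\le1\le z(I_w)\ \ (c\notin W,\ w\in W),\qquad z(J)\ge h,\qquad z([1,n])\le M .
\]
By Theorem \ref{thm:sets}, there are ballot counts $y$ with odd total for which $W$ wins. For every positive integer $i$, the counts $x=y+2iz$ also have odd total and elect $W$. As $i\to\infty$,
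\[
\frac{x(J)}{N}\longrightarrow\frac{z(J)}{z([1,n])}\ge\frac hM .
\]
Now take $h=\beta$ if $\beta$ is finite, and let $h\to\infty$ otherwise.
\end{proof}

In particular, $c$ can beat $d$ while $W$ wins if and only if $\rho(J(c,\{d\}))>1/2$.

\begin{example}
Let $m=5$, $k=2$ and $W=BD$. The ballots are $AB,BC,CD,DE$, and $\alpha=2$. Theorem \ref{thm:main} gives the following values.
\begin{center}
\begin{tabular}{l|c|c|c|c}
Voters who prefer & $J$ & $\beta(J)$ & $\alpha(\overline J)$ & Supremum of share\\ \hline
$A$ to $B$ & $[1,1]$ & 1 & 1 & $1/2$\\
$A$ to $D$ & $[1,2]$ & 2 & 1 & $2/3$\\
$C$ to $D$ & $[1,3]$ & 2 & 0 & $1$\\
$C$ to both $B$ and $D$ & $[2,3]$ & 1 & 0 & $1/2$
\end{tabular}
\end{center}
For the third row, take ballot counts $(t+1,1,t,3)$ with $t\ge2$. The vote totals are $(t+1,t+2,t+1,t+3,3)$. So $D$ finishes first, although all but three voters may prefer the loser $C$ to $D$.
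\end{example}

\subsection{Gehrlein-stability and Condorcet Sets}

We first determine how much of the conclusion of \cite[Proposition 4.6]{CPPW} remains when $k<m/2$. That proposition is the case $m\le2k$ below.

\begin{theorem}\label{thm:overlap}
If $m\le2k$, then $B_\mu$ wins in every profile. If $m>2k$, the minimum of $|W\cap B_\mu|$ over all profiles having a winning set $W$ is $\max\{0,3k-m\}$.
\end{theorem}

\begin{proof}
If $s_c>N/2$, the interval $I_c$ contains $\mu$, so $c\in B_\mu$. Thus at most $k$ candidates have more than $N/2$ votes, and any winning set contains them all.

Each ballot contains exactly one candidate from each residue class modulo $k$, so the vote totals in each class sum to $N$. A class with at most two members therefore contains a candidate with more than $N/2$ votes. There are $k$ such classes if $m\le2k$, and $3k-m$ if $2k<m\le3k$. This proves the first statement and the lower bound.

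Now let $m>2k$, $W=B_1$ and $J=[n-k,n]$. Then $\alpha=1$, and $\beta(J)\ge2$ because $|J|=k+1$. Hence $\rho(J)\ge2/3$. By Theorem \ref{thm:main}, $W$ wins in a profile with $\mu\ge n-k=m-2k+1$. In that profile $|W\cap B_\mu|\le\max\{0,3k-m\}$.
\end{proof}

Next we classify individual sets. The implication $(3)\Rightarrow(1)$ below is \cite[Corollary 4.5]{CPPW}; its converse is remarked on there without a general proof.

\begin{theorem}\label{thm:gehrlein}
For an admissible set $W$, the following are equivalent.
\begin{enumerate}
\item $W$ is guaranteed to be Gehrlein-stable.
\item $W$ is guaranteed to be Condorcet.
\item $W=B_i$ for some $i$ with $m-2k+1\le i\le k+1$.
\end{enumerate}
Such a set exists if and only if $m\le3k$.
\end{theorem}

\begin{proof}
Clearly (1) implies (2). Suppose (1) fails. By Proposition \ref{prop:median}, $W$ wins in a profile with $B_\mu\ne W$. Choose $c\in B_\mu\setminus W$. Apply Lemma \ref{lem:ballot}(2), with $U$ the set of all other candidates, to get a profile with the same ballot counts in which everyone who votes for $c$ ranks $c$ first. The voters with ballots $B_j$, $j\le\mu$, are a majority. Their first choices are at or to the left of $c$, so $c$ beats every candidate to its right. By symmetry it beats every candidate to its left. So (2) fails.

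By Proposition \ref{prop:median}, (1) holds exactly when $W=B_i$ for some $i$ and both $x([1,i-1])$ and $x([i+1,n])$ are less than $N/2$ whenever $W$ wins. Let $W=B_i$ with $i>1$, and let $J=[1,i-1]$. The rightmost winner appears on no ballot with index in $J$, so $\alpha=\alpha(\overline J)=1$. The intervals of the losers $i-1,i-1-k,i-1-2k,\dots$ cover $J$, and no $I_c$ has more than $k$ elements, so $\beta(J)=\lceil(i-1)/k\rceil$. Thus $\rho(J)=\beta(J)/(\beta(J)+1)$ is at most $1/2$ if and only if $i-1\le k$. By symmetry, the condition on the right is $n-i\le k$. Theorem \ref{thm:main} now shows that (1) and (3) are equivalent.

Finally, (3) forces $m\le3k$, and if $m\le3k$ it holds for $i=\min\{k+1,n\}$.
\end{proof}

\subsection{Local Stability}

For local stability, the formula in Theorem \ref{thm:main} can be expressed through the spacing of the winners. Call a set of candidates \emph{spread} if any two of its members are at least $k$ apart. Since $I_c\cap I_d=\emptyset$ exactly when $|c-d|\ge k$, the number $\alpha$ is the largest size of a spread set of winners. For a loser $c$, let $\alpha_c$ be the largest size of a spread set of winners who are all at distance at least $k$ from $c$.

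A \emph{gap} is a maximal interval of losers, possibly at an end of the spectrum. Let $g_c$ be the size of the gap containing $c$. We call a loser $c$ \emph{exposed} if it is next to a winner and $g_c>k$. Put
\[
\lambda(W)=\max\left\{\frac1{\max\{\alpha,2\}},\ \ \max_{c\text{ exposed}}\ \frac{\lceil g_c/k\rceil}{\lceil g_c/k\rceil+\alpha_c}\right\},
\]
omitting the second term if no loser is exposed.

An exposed loser has $\alpha_c\ge1$. Indeed, if its gap lies between two winners, one of them is at distance $g_c>k$. Otherwise all $k$ winners are on one side of it, and the farthest is at distance at least $k$. Hence $\lambda(W)<1$.

\begin{theorem}\label{thm:local}
Let $W$ be admissible and $0<\tau\le1$. Then $W$ is guaranteed to be locally stable for quota $\tau N$ if and only if $\tau\ge\lambda(W)$. In particular, $W$ is guaranteed to be locally stable for the majority quota if and only if $g_c\le k\alpha_c$ for every exposed loser $c$.
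\end{theorem}

\begin{proof}
For a loser $c$ in the gap $[u+1,v-1]$, write $J_c=J(c,W)=I_c\cup[u+1,v-k]$, and let $\beta_c=\beta(J_c)$ and $\rho_c=\rho(J_c)$. Ballots inside the gap contain no winner, so $\alpha(\overline{J_c})=\alpha_c$ and
\[
\rho_c=\frac{\beta_c}{\max\{\alpha,\ \beta_c+\alpha_c\}} .
\]
By Theorem \ref{thm:main}, it suffices to show that $\max_{c\notin W}\rho_c=\lambda(W)$. The intervals of the members of the gap congruent to $c$ modulo $k$ cover $J_c$, so
\begin{equation}\label{eq:beta}
1\le\beta_c\le\lceil g_c/k\rceil .
\end{equation}

Suppose first that $c$ is exposed. By symmetry let $c=u+1$, where $u$ is a winner. Admissibility gives $u\ge k$, so $J_c=[u-k+2,v-k]$ has $g_c$ elements. With \eqref{eq:beta} this gives $\beta_c=\lceil g_c/k\rceil\ge2$. A spread set has at most one member on each side of $c$ at distance less than $k$, so $\alpha\le\alpha_c+2\le\alpha_c+\beta_c$. Thus $\rho_c$ equals the term for $c$ in $\lambda(W)$.

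Next let $c$ be any loser with $\beta_c\ge2$. Then $g_c>k$ by \eqref{eq:beta}, and some ballot inside the gap omits $c$. By symmetry suppose that this ballot lies to the right of $c$, so that $v-c>k$. If $u\ge1$, let $c'=u+1$. Every winner at distance at least $k$ from $c'$ is also at distance at least $k$ from $c$, so $\alpha_c\ge\alpha_{c'}$. If $u=0$, let $c'=v-1$; then $\alpha_c=\alpha\ge\alpha_{c'}$. In both cases $c'$ is exposed, and $\beta_c\le\beta_{c'}$ by \eqref{eq:beta}. Therefore
\[
\rho_c\le\frac{\beta_c}{\beta_c+\alpha_c}\le\frac{\beta_{c'}}{\beta_{c'}+\alpha_{c'}}=\rho_{c'} .
\]

It remains to show that $\rho_c\le1/\max\{\alpha,2\}$ whenever $\beta_c=1$, and that $\rho_c\ge1/\max\{\alpha,2\}$ for some loser $c$. If $W$ is adjacent, then $\alpha=\alpha_c=1$ for every loser, so $\rho_c=\beta_c/(\beta_c+1)$ and both claims hold.

If $W$ is not adjacent, then $\alpha\ge2$, which gives the first claim. For the second, let $w_1$ be the leftmost winner, and let $w_{i+1}$ be the leftmost winner with $w_{i+1}\ge w_i+k$, as long as one exists. The $w_i$ form a spread set, so $W$ is covered by at most $\alpha$ intervals $[w_i,w_i+k-1]$. The first of these contains a loser $c$, because $W$ is not adjacent. A spread subset of $W\cup\{c\}$ has at most one member in each of the intervals, so $\alpha_c+1\le\alpha$. Hence $\rho_c\ge\beta_c/(\beta_c+\alpha-1)\ge1/\alpha$.

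The last statement of the theorem is the case $\tau=1/2$, since $N$ is odd.
\end{proof}

By \cite[Proposition 4.7]{CPPW}, a loser in a gap of size at most $k$ between two winners cannot violate local stability. Theorem \ref{thm:local} shows that much longer gaps are also safe when the winners are spread out.

\begin{corollary}\label{cor:local}
\begin{enumerate}
\item Every winning set is locally stable for quota $(1-1/\lceil m/k\rceil)N$. For each $m$ and $k$, no smaller fraction of $N$ has this property.
\item Let $k\ge2$. Some admissible set is guaranteed to be locally stable for the majority quota if and only if $m\le k^3$.
\item Let $k\ge2$. No admissible set is guaranteed to be locally stable for the Droop quota $\lfloor N/(k+1)\rfloor+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. An exposed loser has $g_c\le m-k$ and $\alpha_c\ge1$, and $\lceil m/k\rceil\ge2$. So $\lambda(W)\le1-1/\lceil m/k\rceil$. Equality holds for $W=B_1$.

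2. An exposed loser is at distance $1<k$ from a winner, so $\alpha_c\le k-1$. If $W$ is guaranteed to be locally stable, each of its at most $k+1$ gaps therefore has size at most $k(k-1)$. Hence $m\le k+(k+1)k(k-1)=k^3$.

For the converse, Theorem \ref{thm:gehrlein} covers $m\le3k$. If $3k<m\le k+k(k+1)$, leave exactly $k$ losers at each end and at most $k$ between consecutive winners. Then no loser is exposed. If $k+k(k+1)<m\le k^3$, use $k+1$ gaps, each of size between $k$ and $k(k-1)$. Then $\alpha_c=k-1$ for every exposed $c$. Both sets avoid $[1,k]\cup[n,m]$ and so are admissible, and Theorem \ref{thm:local} applies.

3. Since $\alpha\le k$, we have $\lambda(W)\ge1/k>1/(k+1)$.
\end{proof}

\subsection{Seven and Eight Candidates}

Table \ref{tab:small} applies Theorems \ref{thm:sets}, \ref{thm:gehrlein} and \ref{thm:local} to $m=7,8$ and $k=2,3$. The sets with $\lambda=1/2$ are those guaranteed to be locally stable.

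\begin{table}[ht]
\centering\small
\begin{tabular}{cc|l|l|l}
$m$&$k$&$\lambda=1/2$&$\lambda=2/3$&$\lambda=3/4$\\ \hline
7&2&$BE,CE,CF$&$BC,BD,BF,CD,$&$AB,FG$\\
 & & &$DE,DF,EF$&\\ \hline
7&3&$BCD^*,CDE^*,DEF^*,$&$ABC,EFG$&\\
 & &$BCE,CEF$& &\\ \hline
8&2&$CF$&$BD,BE,BF,BG,CD,CE,$&$AB,BC,$\\
 & & &$CG,DE,DF,DG,EF,EG$&$FG,GH$\\ \hline
8&3&$CDE^*,DEF^*,BCE,BCF,$&$ABC,BCD,EFG,FGH$&\\
 & &$CDF,CEF,CFG,DFG$& &
\end{tabular}
\caption{All sets that can win, sorted by $\lambda$. A star marks those guaranteed to be Gehrlein-stable.}\label{tab:small}
\end{table}

The first row corrects one assertion of \cite[Proposition 4.13]{CPPW}, namely that no winning set is guaranteed to be locally stable when $m=7$ and $k=2$. The case of $CE$ can be checked directly. A voter who prefers $A$ or $B$ to both winners votes for $B$; one who prefers $D$ to both votes for $D$; and one who prefers $F$ or $G$ to both votes for $F$. Each of $B,D,F$ has fewer than $\min\{s_C,s_E\}$ votes, and this minimum is at most $N/2$ because no ballot contains both $C$ and $E$.

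\section{Random Elections}\label{sec:iac}

We now ask how likely it is that the winning set is Gehrlein-stable.

\subsection{The Model}

In the single-peaked impartial anonymous culture (IAC) model, all ways of distributing $N$ indistinguishable voters among the $2^{m-1}$ single-peaked rankings are equally likely. Let $P(m,k)$ be the limit, as $N\to\infty$ through odd values, of the probability that the Gehrlein-stable set $B_\mu$ wins. The limit exists because the shares of the rankings converge in distribution to a uniform point of the simplex, and the event is a finite union of polyhedra.

The simulations in \cite{CPPW} give probabilities above $0.92$ in all the IAC cases reported, which have $m\le7$. For large $m$, the behavior depends on the parity of $d=m-k$ and on
\[
\gamma=\Pr\bigl(|Z-d/2|<k\bigr),\qquad Z\sim\mathrm{Binomial}(d,1/2).
\]

\subsection{The Probability of Gehrlein-stability}

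\begin{theorem}\label{thm:iac}
As $m\to\infty$, uniformly in $1\le k<m$,
\[
P(m,k)=\begin{cases}1-o(1)&\text{if $m-k$ is even},\\[3pt]
\dfrac12+\dfrac1\pi\arcsin\sqrt\gamma+o(1)&\text{if $m-k$ is odd}.\end{cases}
\]
Along a sequence with $m\to\infty$ and $m-k$ odd, $P(m,k)\to1$ if and only if $k/\sqrt m\to\infty$, and $P(m,k)\to1/2$ if $k/\sqrt m\to0$.
\end{theorem}

\begin{proof}
If $m\le2k$, then $\gamma=1$, and $P(m,k)=1$ by Theorem \ref{thm:overlap}. So assume $m>2k$.

Put $K=2^{m-1}$ and $b_j=2^{-d}\binom d{j-1}$, with $b_j=0$ outside $[1,n]$. Exactly $2^{k-1}\binom d{j-1}=Kb_j$ rankings have ballot $B_j$: we choose a single-peaked order of $B_j$, and then interleave the $j-1$ candidates on its left with the $d-j+1$ on its right. A uniform point of the simplex is a normalized vector of independent standard exponential variables, and our event is unaffected by scaling. So we may take $Kx_1,\dots,Kx_n$ to be independent Gamma variables with shapes $Kb_1,\dots,Kb_n$ and scale $1$, and put $N=x([1,n])$.

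Then $x_j$ has mean $b_j$, and each $x(J)$ has variance at most $1/K$. By Chebyshev's inequality, with probability at least $1-m^8/K$ every interval sum $x(J)$ is within $m^{-3}$ of its mean. Call this event $E$, and take $m$ large.

Let $e=\lfloor d/2\rfloor+1$. The sequence $b_j$ is symmetric and unimodal, with maximum $b_e\ge1/m$, and $b_{e-1}\le(1-1/e)b_e$. Hence
\begin{equation}\label{eq:drop}
b_e-b_j\ge m^{-2}\qquad\text{for all }j<e .
\end{equation}
The mean of $x([1,e-1])$ is at most $(1-b_e)/2$. By symmetry, on $E$ we get $e\le\mu\le n+1-e$.

Let $\sigma_c$ be the mean of $s_c$. Then $\sigma_c=\sigma_{m+1-c}$ and $\sigma_c-\sigma_{c-1}=b_c-b_{c-k}$, which is nonnegative for $c\le m/2+1$. So $\sigma$ is also symmetric and unimodal, and $\sigma_e-\sigma_{e-1}\ge m^{-2}$ by \eqref{eq:drop}.

If $d$ is even, then $n=2e-1$ and $B_e$ is the central ballot. On $E$ it wins and $\mu=e$. This proves the even case.

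If $d$ is odd, then $n=2e$, $b_{e+1}=b_e$ and $\sigma_e=\sigma_{e+k}$. When $k\ge2$, \eqref{eq:drop} also gives $\sigma_{e+1}-\sigma_e\ge m^{-2}$. So on $E$ the $k-1$ candidates in $[e+1,e+k-1]$ are elected, and the last seat goes to $e$ or $e+k$. Put
\[
X=s_e-s_{e+k},\qquad Y=x([1,e-k])-x([e+k+1,n]),
\]
so that $X+Y=x([1,e])-x([e+1,n])$. On $E$, the winning set is $B_e$ if $X>0$ and $B_{e+1}$ if $X<0$, while $\mu=e$ if $X+Y>0$ and $\mu=e+1$ if $X+Y<0$. Therefore
\[
P(m,k)=\Pr\bigl(X(X+Y)>0\bigr)+o(1).
\]

The variables $X$ and $Y$ involve disjoint sets of ballots, so they are independent. Moreover, $KX$ is a difference of two independent Gamma variables of shape $K\gamma/2$, and $KY$ is such a difference with shape $K(1-\gamma)/2$ (so $Y=0$ if $\gamma=1$). Since $\gamma\ge b_e\ge1/m$, we have $K\gamma\to\infty$.

By compactness it suffices to consider sequences along which $\gamma\to\gamma_0\in[0,1]$. By the central limit theorem, the pair $(\sqrt{K/\gamma}\,X,\ \sqrt K\,Y)$ converges in distribution to $(\xi,\ \sqrt{1-\gamma_0}\,\eta)$, where $\xi$ and $\eta$ are independent standard normal variables. (If $\gamma_0=1$, the second coordinate tends to $0$ because its variance is $1-\gamma$.) So $P(m,k)$ tends to the probability that $\xi$ and $\sqrt{\gamma_0}\,\xi+\sqrt{1-\gamma_0}\,\eta$ have the same sign. By rotational symmetry this is
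\[
1-\frac1\pi\arccos\sqrt{\gamma_0}=\frac12+\frac1\pi\arcsin\sqrt{\gamma_0}.
\]

Finally, Chebyshev's inequality gives $1-\gamma\le m/(4k^2)$, so $\gamma\to1$ if $k/\sqrt m\to\infty$. Along any subsequence with $k/\sqrt m\to\kappa<\infty$, the central limit theorem gives $\gamma\to\Pr(|\xi|<2\kappa)$. This is less than $1$, and it equals $0$ if $\kappa=0$.
\end{proof}

For $m=7$ and $k=2$ we have $\gamma=15/16$, and the main term in Theorem \ref{thm:iac} is about $0.920$. The value simulated in \cite{CPPW} is $0.92484$.

\section{Conclusion}\label{sec:end}

For single-peaked voters, an odd electorate and no tie for the last seat, we have determined which sets can win a Bloc election and which stability properties each of them guarantees. Bloc voting always elects the Gehrlein-stable set when $m\le2k$. Some outcomes still guarantee Gehrlein-stability up to $m=3k$, and for $k\ge2$ some guarantee local stability up to $m=k^3$. None of these ranges can be enlarged. In the large-electorate IAC model, the much weaker condition $k/\sqrt m\to\infty$ makes the probability of Gehrlein-stability tend to $1$.

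Our suprema are taken over electorates of all sizes, and we have not determined the maxima for a fixed $N$. It would also be of interest to find a counterpart of Theorem \ref{thm:iac} for the two spatial models simulated in \cite{CPPW}.

\end{document}
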